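# Two Cuts Can Be Much Slower Than One: Worst-Case Complexity of Cutting Planes for Optimal Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cutting plane method of Gao, Qu, Udell and Ye for finding the best diagonal preconditioner in a $k$-dimensional subspace. Each iteration solves a linear program and adds the most violated cut from each of two semi-definite blocks. For every sufficiently large $k$ and every $\delta\le k^{-C}$, with $C$ an absolute constant, we construct an instance with $2k$ initial cuts on which, in exact arithmetic, none of the first $\delta^{-\Omega(k)}$ iterates is within a factor $1+\delta$ of optimal. The matrix has order $\delta^{-O(k)}$ and condition number at most $3$, and no ties occur. This matches the classical packing upper bound up to the constant in the exponent. The same lower bound holds for the multicut L-shaped method with two scenarios.

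The slowdown is caused by the additional cut. Suppose that a cut is skipped whenever it is less than half as deep as the other, and that ties are broken lexicographically. Then, for fixed $k$ and a bounded initial relaxation, the iteration count is polylogarithmic in the inverse tolerance.

## 1 Introduction

The quality of a diagonal preconditioner $\mathbf D\succ\mathbf 0$ for a positive definite matrix $\mathbf M$ is measured by the condition number $\kappa(\mathbf D^{-1/2}\mathbf M\mathbf D^{-1/2})$. Minimizing it is a semi-definite program (SDP) [17], for which specialized algorithms are known [8]. To reach very large matrices, Gao, Qu, Udell and Ye [6] search only among the combinations $\mathbf D(\mathbf z)=\sum_{i=1}^k z_i\mathbf D_i$ of $k$ given diagonal matrices:

$$
\tau_k^\star=\max_{\tau,\mathbf z}\ \tau\quad\text{subject to}\quad \mathbf D(\mathbf z)-\tau\mathbf M\succeq\mathbf 0,\qquad \mathbf M-\mathbf D(\mathbf z)\succeq\mathbf 0. \tag{S}
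$$

The best condition number in this subspace is $\kappa_k^\star=1/\tau_k^\star$. Their algorithm solves a linear programming (LP) relaxation of (S), adds one eigenvector cut for each violated block, and repeats. They report that about twenty iterations usually suffice.

They also state a bound of $O(\log(\kappa(\mathbf M)/\delta))$ oracle calls for fixed $k$ and relative error $\delta$. That bound is imported from the analysis of an interior point cutting plane method [12], which queries a center of the current polytope. Their Algorithm 1 queries an LP optimum, so it needs a separate analysis.

Querying an LP optimum is the method of Kelley [10] and of Cheney and Goldstein [3]. It is often fast in practice [5], but its known guarantees are weak. A packing argument gives $O(1/\delta)^d$ iterations in dimension $d$ [13, 14], and a dimension-free sublinear rate holds for strongly convex objectives [16]. Nemirovski's example [15, Section 3.3] gives a lower bound of $2^{\Omega(d)}\log(1/\delta)$, which is still linear convergence in fixed dimension. Lower bounds of the form $\delta^{-\Omega(d)}$ are known for the more general multistage dual dynamic programming [21]. Slow runs are also easy to produce if an adversary may choose among tied LP solutions, but such runs say little about a solver that breaks ties consistently.

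Adding one cut per block is standard. It is what distinguishes the multicut L-shaped method [2] from the single-cut method [20]. For a given list of query points, more cuts give a tighter relaxation. They also change the later query points, which leads to our question:

<p align="center"><i>How slow can the cutting plane method be when it adds the deepest cut from <b>each of two</b> blocks?</i></p>

### 1.1 Contributions

We show that it can be as slow as grid search, up to the constant in the exponent. All results assume exact arithmetic.

1. *A matching lower bound.* Our main result is Theorem 5.1. For large $k$ and $\delta\le k^{-C}$, Algorithm 1 of [6] can need $\delta^{-\Omega(k)}$ iterations to produce a $(1+\delta)$-optimal preconditioner. The instance has order $\delta^{-O(k)}$ and starts from $2k$ specified cuts. Every LP solution is unique and every computed eigenvalue is simple. Thus the logarithmic bound does not hold for this algorithm.

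2. *Multicut decomposition.* The same lower bound holds for the multicut L-shaped method with two scenarios and a cube as its first-stage feasible set (Corollary 5.1).

3. *The role of shallow cuts.* For comparison, we bound the method that adds only cuts within a factor $\beta$ of the deepest. With lexicographic tie-breaking, fixed dimension and a bounded initial relaxation, its iteration count is polynomial in $\beta$ and polylogarithmic in the inverse tolerance (Theorem 6.1). Our lower bound shows that polynomial dependence on $\beta$ is necessary.

**Structure of the paper.** Section 2 sets up notation. Section 3 makes two blocks of cuts drive a counter, and Section 4 starts that counter from a cube. Section 5 transfers the construction to (S). Section 6 analyzes the method without shallow cuts. The appendix states the published results that we use.

## 2 Preliminaries

**Notation.** Bold letters denote vectors and matrices. We write $r\equiv s$ if the integers $r,s$ have the same parity, and set $\sigma_r=r\bmod 2$. The *lexmin* of a polytope is its lexicographically smallest point. An affine function $h$ is identified with the cut $h\le0$, whose *depth* at $\mathbf x$ is $h(\mathbf x)$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. We assume that $\tau_k^\star>0$.

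**Algorithm 1** (from [6]). The inputs are finite sets $\mathcal V_1,\mathcal V_2$ of unit vectors and a tolerance $\varepsilon>0$. Put $\mathbf S_1=\mathbf D(\mathbf z)-\tau\mathbf M$ and $\mathbf S_2=\mathbf M-\mathbf D(\mathbf z)$, and repeat the following steps.

1. Maximize $\tau$ subject to $\langle\mathbf v,\mathbf S_i\mathbf v\rangle\ge0$ for all $\mathbf v\in\mathcal V_i$ and $i=1,2$.
2. For each $i$ with $\lambda_{\min}(\mathbf S_i)\le-\varepsilon$ at the solution, add a corresponding unit eigenvector to $\mathcal V_i$.
3. Stop if nothing was added.

The classical upper bound applies to every method of this kind.

**Lemma 2.1** (Packing bound, cf. [13, 14]). *Suppose that all iterates lie in $X\subset\mathbb R^d$ and that all cuts satisfy $|h|\le W$ on $X$. If each iterate satisfies the earlier cuts, then at most $(1+4W/\varepsilon)^d$ iterations add a cut of depth at least $\varepsilon$.*

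*Proof.* Consider the seminorm $\mathbf u\mapsto\sup_h|\langle\nabla h,\mathbf u\rangle|$. These iterates are pairwise at distance at least $\varepsilon$, and $X$ has diameter at most $2W$. Compare volumes of balls modulo the kernel of the seminorm. ∎

We first build the lower bound in a polyhedral model.

**Definition 2.1.** A *two-block system* in dimension $d$ consists of a polytope $X\subseteq[0,1]^d$ and two finite lists $\mathcal H_1,\mathcal H_2$ of cuts, all satisfied by some common point of $X$. It has *width* at most $W$ if $|h|\le W$ on $[0,1]^d$ for every listed $h$.

A *round* computes the lexmin of $X$ subject to the cuts added so far, and then adds a deepest cut from each block. The system *lasts $N$ rounds* if, however ties between cuts are resolved, both added cuts have depth at least $1$ in each of the first $N$ rounds.

The *block of* an integer $s$ is $\mathcal H_1$ if $s$ is odd and $\mathcal H_2$ if $s$ is even.

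We say that cuts $\phi_s$ *pin* a point $\mathbf p$ in a polytope $Q$ if no point $\mathbf x\in Q$ other than $\mathbf p$ satisfies both these cuts and $x_1\le p_1$. Suppose $Q$ is the convex hull of a finite set containing $\mathbf p$. To prove pinning, it then suffices to find $\lambda,\mu_s\ge0$ such that

$$
\lambda(x_1-p_1)+\sum_s\mu_s\phi_s(\mathbf x) \tag{1}
$$

vanishes at $\mathbf p$ and is positive at the other points of the set.

## 3 A counter driven by two cuts

In each round, one block supplies a shallow *steering cut*, which moves the LP solution to the next point of a prescribed sequence. The other block may contain later steering cuts that are badly violated, and finding one of them could shorten the run. We hide them behind a deeper *decoy*, which holds at every other point of the sequence. The blocks exchange these roles after each round.

### 3.1 One digit

Fix an even integer $m\ge2$ and let $\Omega=3m^4$. For $0\le r\le m$, define

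$$
\mathbf p_r=\Big(\Omega^{r-m},\ \frac rm,\ \frac{r^2}{m^2},\ \sigma_r,\ \sigma_r\frac rm,\ \sigma_r\frac{r^2}{m^2}\Big),\qquad Q=\operatorname{conv}\{\mathbf p_0,\dots,\mathbf p_m\}\subset[0,1]^6 .
$$

A function of $r$ that is a quadratic polynomial on each parity class is an affine function of the last five coordinates of $\mathbf p_r$. We may therefore define affine functions $\Delta_a$ for $0\le a\le m$, and $\phi_s$ for $0\le s<m$, by

$$
\Delta_a(\mathbf p_r)=(r-a)^2,\qquad
\phi_s(\mathbf p_r)=\begin{cases}4-(r-s)^2,& r\equiv s,\\ m^3(s+1-r),& s\text{ even},\ r\text{ odd},\\ (s+1-r)/m,& s\text{ odd},\ r\text{ even}.\end{cases}
$$

Their coefficients are $O(m^2)$ and $O(m^4)$, respectively. The unequal scales keep all cuts shallow at even positions. This lets us nest digits without multiplying their widths.

**Lemma 3.1.** *The following hold.*

(a) *$\phi_s(\mathbf p_r)\le0$ if $r>s$, and also if $r\equiv s$ and $r\ne s$.*

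(b) *$\phi_s(\mathbf p_s)=4$. Moreover, $\phi_s(\mathbf p_r)\le4$ for even $r$, and $\phi_s(\mathbf p_r)\le m^4$ for all $r$.*

(c) *For $0\le t\le m$, the cuts $\phi_s$ with $s<t$ pin $\mathbf p_t$ in $Q$.*

*Proof.* Parts (a) and (b) follow from the definition. Part (c) is clear for $t=0$.

For $t=1$, let $\psi=\phi_0$. For $t\ge2$, let $e$ and $o$ be the even and odd members of $\{t-2,t-1\}$, and let $\psi=\phi_e+m^2\phi_o$. In both cases $\psi(\mathbf p_t)=0$, and $|\psi(\mathbf p_r)|\le2m^4$ for all $r$.

We claim that $\psi(\mathbf p_r)\ge4$ for $r<t$. This is immediate for $t=1$, so let $t\ge2$. If $r$ is even, then $r\le e\le o+1$ and

$$\psi(\mathbf p_r)=4-(e-r)^2+m(o+1-r)\ge4 .$$

If $r$ is odd, then $r\le o\le e+1$ and

$$\psi(\mathbf p_r)=m^2\big[4-(o-r)^2+m(e+1-r)\big]\ge4 .$$

The function $\Omega^{m-t}(x_1-\Omega^{t-m})+\psi(\mathbf x)$ has the form (1) and vanishes at $\mathbf p_t$. At $\mathbf p_r$, it is at least $3$ if $r<t$, and at least $\Omega-1-2m^4>0$ if $r>t$. ∎

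### 3.2 Many digits

We now nest $\ell$ digits, in the spirit of the recursive construction of Klee and Minty [11].

**Lemma 3.2.** *For every $\ell\ge1$ and even $m\ge2$, there is a two-block system in dimension $6\ell$ of width $O(\ell^2m^6)$ that lasts $(m/2)^\ell$ rounds. It has $O(\ell(m+1)^\ell)$ cuts, and its polytope is described by $O(\ell m^6)$ inequalities.*

*Proof.* Take $X=Q^\ell$, with variables $\mathbf x=(\mathbf x^1,\dots,\mathbf x^\ell)$ in this order. Since $Q\subset\mathbb R^6$ has at most $m+1$ vertices, $O(\ell m^6)$ inequalities describe $X$.

*States.* A *state* is a word $\mathbf r\in\{0,\dots,m\}^\ell$ of one of two kinds. Either all its digits are even, or it has exactly one odd digit and all later digits are zero. The point of the state is $\mathbf x_{\mathbf r}=(\mathbf p_{r_1},\dots,\mathbf p_{r_\ell})$. The state $(m,\dots,m)$ is *final*.

The *active position* of a nonfinal state is the position of its odd digit, if there is one. Otherwise it is the last position whose digit is less than $m$. The successor of the state increases the active digit by one and resets all later digits to zero. Starting from the zero word, the states increase lexicographically and pass through all $(m/2+1)^\ell$ even words.

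*Cuts.* For each level $j\le\ell$, each even prefix $\mathbf a\in\{0,2,\dots,m\}^{j-1}$ and each $0\le s<m$, put the steering cut

$$
h_{\mathbf a,s}(\mathbf x)=j\Big[\phi_s(\mathbf x^j)-m^4\sum_{i<j}\Delta_{a_i}(\mathbf x^i)\Big]
$$

in the block of $s$. By Lemma 3.1(b), it holds at every state that does not begin with $\mathbf a$.

For each nonfinal state $\mathbf r$ with active position $j$, put the decoy

$$
\omega_{\mathbf r}(\mathbf x)=2\ell m^4\Big[1-\sum_{i=1}^{\ell}\Delta_{r_i}(\mathbf x^i)\Big]
$$

in the block of $r_j+1$. It holds at every state other than $\mathbf r$. All cuts hold at the final state, and the width is $O(\ell^2m^6)$.

We prove by induction that the rounds visit the states in order, and that the round at $\mathbf r$ adds exactly $h_{\mathbf r_{<j},r_j}$ and $\omega_{\mathbf r}$. Here $j$ is the active position and $\mathbf r_{<j}=(r_1,\dots,r_{j-1})$.

*The point $\mathbf x_{\mathbf r}$ is feasible.* Earlier decoys hold there. Consider an earlier steering cut $h_{\mathbf a,s}$ of level $i$. Either $\mathbf r_{<i}\ne\mathbf a$, or $\mathbf r_{<i}=\mathbf a$ and $r_i>s$. The cut holds in both cases.

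*It is the lexmin.* Let $\mathbf x$ be feasible and lexicographically at most $\mathbf x_{\mathbf r}$. Suppose that their first $i-1$ groups of coordinates agree. Then the first coordinate of $\mathbf x^i$ is at most that of $\mathbf p_{r_i}$.

If $r_i>0$, then the prefix $\mathbf r_{<i}$ is even, and digit $i$ has advanced from zero under this prefix. Hence every cut $h_{\mathbf r_{<i},s}$ with $s<r_i$ has been added. At $\mathbf x$, these cuts read $\phi_s(\mathbf x^i)\le0$. Lemma 3.1(c) now gives $\mathbf x^i=\mathbf p_{r_i}$, and it does so without any cuts if $r_i=0$. Induction on $i$ gives $\mathbf x=\mathbf x_{\mathbf r}$.

*The intended cuts are deepest.* Every steering cut has depth at most $\ell m^4$ at $\mathbf x_{\mathbf r}$, so $\omega_{\mathbf r}$ is the deepest cut in its block. In the block of $r_j$, the intended steering cut has depth $4j$, and the decoys have depth at most zero. The other steering cuts in this block are of three kinds.

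- Those of level $i<j$ have depth at most $4i<4j$, because $r_i$ is even.
- Those of level $j$ hold, either because the prefix differs or by Lemma 3.1(a).
- Those of level $i>j$ also hold. If $r_j$ is odd, their even prefix differs from $\mathbf r_{<i}$. If $r_j$ is even, then $r_i=m$.

This completes the induction. There are at least $(m/2)^\ell$ nonfinal states. ∎

## 4 Starting the counter from a cube

The counter starts from a specially designed polytope. We now make the method load that polytope itself. A preliminary digit runs first, and each of its decoys carries one inequality of the polytope.

The facets needed by this preliminary digit must in turn be discovered as deep cuts. For that we need integer data of polynomial size, so we cannot use the weights $\Omega^{r-m}$. We replace the parabola by Kahane's quasi-helix, on which squared distances grow almost linearly.

### 4.1 A digit with small integer data

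Fix $L\ge2$. Apply Lemma A.1 with a small constant distortion, scale the curve by a large constant, round its values at the integers, and translate. This gives absolute integer constants $\nu,g$ and nonnegative vectors $\mathbf u_0,\dots,\mathbf u_{L+1}\in\mathbb Z^\nu$ of norm $O(\sqrt L)$ such that

$$
|r-s|\le\gamma(s,r)\le1.2\,|r-s|,\qquad\text{where }\ \gamma(s,r)=\|\mathbf u_s-\mathbf u_r\|^2/g. \tag{2}
$$

Indeed, rounding changes each distance by at most $\sqrt\nu$, which is a small relative error after scaling.

For $0\le r\le L$, let

$$
\mathbf w_r=(L+1-r,\ 1,\ \mathbf u_r,\ \|\mathbf u_r\|^2),\qquad \mathbf q_r=-(\mathbf w_r,\ \sigma_r\mathbf w_r),
$$

and let $Q_0=\operatorname{conv}\{\mathbf 0,\mathbf q_0,\dots,\mathbf q_L\}$. These integer points lie in a box $[-R,0]^{d_0}$, where $d_0=2\nu+6$ and $R=O(L)$ is an integer. The first coordinate of $\mathbf q_r$ is $r-L-1$.

A function of $r$ that is a linear combination of $1$, $r$ and the functions $\gamma(s,r)$ on each parity class is a *linear* function of $\mathbf q_r$. For $0\le s<L$, define linear functions $\pi_s$ and $\varphi_s$ by

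$$
\pi_s(\mathbf q_r)=1-2\gamma(s,r),\qquad
\varphi_s(\mathbf q_r)=\begin{cases}\gamma(s,s+2)-\gamma(s,r),& r\equiv s,\\ 1.5\,\gamma(s+1,r)-1.8\,(r-s-1),& r\not\equiv s.\end{cases}
$$

After multiplication by $10g$, their coefficients are integers of magnitude $L^{O(1)}$.

**Lemma 4.1.** *The following hold.*

(a) *$\varphi_s(\mathbf q_r)\le0$ for $r>s$.*

(b) *$\varphi_s(\mathbf q_s)\ge2$. Moreover, $\varphi_s(\mathbf q_r)\le0.4$ if $r\equiv s$ and $r\ne s$, and $\varphi_s(\mathbf q_r)\le4L$ for all $r$.*

(c) *For $0\le t\le L$, the cuts $\varphi_s$ with $s<t$ pin $\mathbf q_t$ in $Q_0$.*

*Proof.* Parts (a) and (b) follow from (2). For (c), consider

$$\Psi(\mathbf x)=1.8\,(x_1-(t-L-1))+\varphi_{t-1}(\mathbf x)+\varphi_{t-2}(\mathbf x),$$

omitting terms with a negative index. This function has the form (1), vanishes at $\mathbf q_t$, and is positive at $\mathbf 0$.

Let $t\ge2$. If $r\equiv t$ and $j=|r-t|\ge2$, then

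$$\Psi(\mathbf q_r)=1.5\,\gamma(t,r)+\gamma(t-2,t)-\gamma(t-2,r)\ge1.5j+2-1.2(j+2)>0 .$$

If $r\not\equiv t$, then

$$\Psi(\mathbf q_r)=\gamma(t-1,t+1)+0.5\,\gamma(t-1,r)-1.8>0 .$$

For $t=1$, the value $\Psi(\mathbf q_r)$ equals $1.5\,\gamma(1,r)$ at odd $r$ and is at least $0.2+0.6r$ at even $r$. For $t=0$, it equals $1.8r$. ∎

### 4.2 Loading an arbitrary polytope

**Lemma 4.2.** *Suppose that a two-block system in dimension $d$ has width at most $W$, where $W\ge1$, and lasts $N$ rounds. Suppose also that its polytope $X$ is cut out of the cube by $L\ge2$ inequalities. Then there is a system on the full cube $[0,1]^{d_0+d}$ that lasts $L+N$ rounds, has width $WL^{O(1)}$, and has $L^{O(1)}$ additional cuts.*

*Proof.* Write the inequalities of $X$ as $a_s(\mathbf x)\le0$ for $0\le s<L$, scaled so that $|a_s|\le1$ on the cube. We work with variables $(\mathbf q,\mathbf x)\in[-R,0]^{d_0}\times[0,1]^d$. Shifting and rescaling the coordinates at the end gives the unit cube and preserves the lexicographic order.

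Let $e(\mathbf q)$ be the negative of the second coordinate of $\mathbf q$, so that $e(\mathbf q_r)=1$. The new blocks contain five kinds of cuts.

1. The steering cuts $\varphi_s(\mathbf q)$, in the block of $s$.
2. The decoys $\omega_s=(4L+2)\pi_s(\mathbf q)+a_s(\mathbf x)$, in the block of $s+1$.
3. The cut $\chi(\mathbf q)=e(\mathbf q)-\langle\mathbf 1,\mathbf q\rangle/(2d_0R)$, in both blocks.
4. The cut $h(\mathbf x)-We(\mathbf q)$ for each original cut $h$, in its original block.
5. The *facet cuts* $\Gamma b(\mathbf q)$, in both blocks.

Here $b\le0$ ranges over a description of $Q_0$ by $L^{O(1)}$ integer inequalities with coefficients of magnitude $L^{O(1)}$, which exists by Lemma A.2. The factor $\Gamma$ is chosen below. All cuts hold at $(\mathbf 0,\mathbf x^\star)$, where $\mathbf x^\star\in X$ satisfies the original cuts.

When $\mathbf q=\mathbf q_r$, the decoy $\omega_s$ is at least $4L+1$ if $s=r$ and is negative otherwise, whatever $\mathbf x$ is. We also have $1\le\chi(\mathbf q_r)\le1.5$. Within the box, $\chi\le0$ forces $\mathbf q=\mathbf 0$.

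Say that the run is at *stage* $t\le L$ if the added cuts are exactly $\varphi_s$ and $\omega_s$ for $s<t$, together with some facet cuts.

*Claim.* There is an absolute constant $C_1$ such that, at stage $t$, the lexmin $(\mathbf q,\mathbf x)$ satisfies either $\mathbf q=\mathbf q_t$ or $\max_b b(\mathbf q)\ge L^{-C_1}$.

To prove the claim, suppose that $\max_b b(\mathbf q)<L^{-C_1}$. The point $(\mathbf q_t,\mathbf 0)$ is feasible, so the first coordinate of $\mathbf q$ is at most that of $\mathbf q_t$. Combine this inequality with the cuts $\varphi_s$ for $s<t$ and the description of $Q_0$. By Lemma 4.1, the resulting system has the single solution $\mathbf q_t$. Hoffman's bound in Lemma A.2 gives

$$\|\mathbf q-\mathbf q_t\|\le L^{O(1)-C_1}.$$

For large $C_1$, every added decoy is therefore strictly slack at $(\mathbf q,\mathbf x)$. A lexmin is a vertex, so $\mathbf q$ is a vertex of the polytope defined by the box, the added steering cuts and the added inequalities $b\le0$. By Cramer's rule, its coordinates have denominators at most $L^{O(1)}$. Since $\mathbf q_t$ is integral, the distance bound forces $\mathbf q=\mathbf q_t$ for large $C_1$. This proves the claim.

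Let $W'=WL^{O(1)}$ bound the absolute values of the cuts of kinds 1–4 on the box, and set $\Gamma=(W'+1)L^{C_1}$. Each round at stage $t$ falls into one of three cases.

- If $\mathbf q\ne\mathbf q_t$, both blocks return facet cuts of depth at least $1$. These cuts are new, so this happens only finitely often.
- If $\mathbf q=\mathbf q_t$ and $t<L$, the cuts of kinds 4 and 5 hold. By Lemma 4.1(b), the block of $t$ returns $\varphi_t$ and the other block returns $\omega_t$. The run moves to stage $t+1$.
- If $\mathbf q=\mathbf q_L$ and $t=L$, the only violated cut is $\chi$, and both blocks return it.

After $\chi$ is added, we have $\mathbf q=\mathbf 0$. The decoys now read $a_s(\mathbf x)\le0$, so they impose $\mathbf x\in X$. The cuts of kind 4 become the original cuts, and every other cut holds at every feasible point. The remaining rounds therefore reproduce a run of the original system. ∎

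Combining the counter with Lemma 4.2 gives the polyhedral lower bound.

**Theorem 4.1.** *There are absolute constants $d_1,C_2,\alpha_1>0$ such that, for all $d\ge d_1$ and $W\ge d^{C_2}$, some two-block system on the cube $[0,1]^d$ has width at most $W$, has $W^{O(d)}$ cuts, and lasts at least $W^{\alpha_1d}$ rounds.*

*Proof.* Take $\ell=\lfloor(d-d_0)/6\rfloor$, apply Lemmas 3.2 and 4.2, and append unused variables if necessary. For even $m\ge\ell$, the width is at most $m^{C_3}$ for an absolute constant $C_3$. Choose the largest even $m$ with $m^{C_3}\le W$. For large enough $d_1$ and $C_2$, we have $m\ge\ell\ge d/12$ and $m/2\ge W^{1/(2C_3)}$. The system lasts $(m/2)^\ell\ge W^{d/(24C_3)}$ rounds. ∎

## 5 A lower bound for the optimal preconditioning SDP

### 5.1 Removing ties

Consider a system on $[0,1]^d$ that lasts $N$ rounds. Introduce a variable $x_0$ and multiply the constant term of each cut by it, so that the cuts become linear in $\bar{\mathbf x}=(x_0,\mathbf x)$. Let $\mathcal B$ consist of the $2d+2$ affine functions $\pm(x_0-1)$, $-x_i$ and $x_i-1$, where $1\le i\le d$.

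**Lemma 5.1.** *The cuts can be multiplied by factors in $[1,2]$ so that the system still lasts $N$ rounds, with unique deepest cuts in those rounds. Moreover, there is $\mathbf c\ge\mathbf 0$ with $\|\mathbf c\|_1\le1/2$ such that, for all $\mathcal G_1\subseteq\mathcal H_1$ and $\mathcal G_2\subseteq\mathcal H_2$, the function*

$$
\Phi(\bar{\mathbf x})=\langle\mathbf c,\mathbf x\rangle+\max_{h\in\mathcal G_1\cup\{0\}}h(\bar{\mathbf x})+\max_{h\in\mathcal G_2\cup\mathcal B\cup\{0\}}h(\bar{\mathbf x})
$$

*has a unique minimizer over $\mathbb R^{d+1}$. The minimizer is $(1,\hat{\mathbf x})$, where $\hat{\mathbf x}$ is the lexmin of the cube subject to $\mathcal G_1\cup\mathcal G_2$.*

*Proof.* Only finitely many polytopes and lexmins can occur, and rescaling the cuts changes none of them. At these points, generic factors slightly larger than $1$ preserve all strict comparisons and break all ties between positive depths. The resulting run is one of the original runs. This proves the first statement.

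For small enough $\eta>0$, the objective $(1,\eta,\dots,\eta^{d-1})$ has the lexmin as its unique minimizer on each of these polytopes. Let $\mathbf c$ be a positive multiple of this objective. LP duality gives multipliers $\mu_h\ge0$, for $h\in\mathcal G_1\cup\mathcal G_2\cup\mathcal B$, with

$$\langle\mathbf c,\mathbf x\rangle+\sum_h\mu_hh(\bar{\mathbf x})=\langle\mathbf c,\hat{\mathbf x}\rangle\qquad\text{for all }\bar{\mathbf x}.$$

Scale $\mathbf c$ down until $\|\mathbf c\|_1\le1/2$ and $\sum_h\mu_h\le1/2$ in each of the finitely many cases. Let $v(\bar{\mathbf x})\ge0$ be the sum of the two maxima in $\Phi$. Then $\Phi\ge\langle\mathbf c,\hat{\mathbf x}\rangle+v/2$. Every minimizer must therefore have $v=0$, and so it equals $(1,\hat{\mathbf x})$. ∎

### 5.2 The main result

**Theorem 5.1.** *There are absolute constants $k_0,C,\alpha>0$ with the following property. For every $k\ge k_0$ and $0<\delta\le k^{-C}$, there exist*

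- *a diagonal matrix $\mathbf M\succ\mathbf 0$ of order $\delta^{-O(k)}$ with $\kappa(\mathbf M)\le3$,*
- *linearly independent diagonal matrices $\mathbf D_1=\mathbf I,\mathbf D_2,\dots,\mathbf D_k$, and*
- *initial sets with $|\mathcal V_1|+|\mathcal V_2|=2k$,*

*such that Algorithm 1, in exact arithmetic and with any tolerance $0<\varepsilon\le\delta$, does not stop within $\delta^{-\alpha k}$ iterations. In each of these iterations the LP solution is unique, both smallest eigenvalues are simple, and $\mathbf D=\mathbf D(\mathbf z)$ satisfies*

$$\kappa(\mathbf D^{-1/2}\mathbf M\mathbf D^{-1/2})>(1+\delta)\,\kappa_k^\star .$$

*Proof.* Apply Theorem 4.1 with $d=k-2$ and $W=1/(200\delta)$, and then apply Lemma 5.1. For suitable constants, the system lasts at least $\delta^{-\alpha k}$ rounds. Its cuts satisfy $\delta|h|\le0.01$ on the cube.

Write $\mathbf z=(z_1,\bar{\mathbf x})\in\mathbb R^k$. The matrices have one diagonal entry for each function in the following table.

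| Type | Function | Entry of $\mathbf M$ | Entry of $\mathbf D(\mathbf z)$ |
|---|---|---|---|
| 1 | $h\in\mathcal H_1\cup\{0\}$ | $2$ | $z_1-\delta\,(\langle\mathbf c,\mathbf x\rangle+h(\bar{\mathbf x}))$ |
| 2 | $h\in\mathcal H_2\cup\mathcal B\cup\{0\}$ | $1-\delta h(\mathbf 0)$ | $z_1+\delta\,(h(\bar{\mathbf x})-h(\mathbf 0))$ |

The map $\mathbf z\mapsto\mathbf D(\mathbf z)$ is linear, and the coefficient of $z_1$ is $\mathbf I$. The type 2 entries for $\mathcal B\cup\{0\}$ show that the map is injective. Since $h(\mathbf 0)\in\{0,\pm1\}$, we have $\kappa(\mathbf M)\le2/(1-\delta)\le3$.

Initialize $\mathcal V_1$ with the coordinate vector of the type 1 entry for $h=0$. Initialize $\mathcal V_2$ with the coordinate vectors of the type 2 entries for $\mathcal B\cup\{0\}$. This gives $2d+4=2k$ vectors.

Suppose that the vectors added so far are the coordinate vectors for $\mathcal G_1\subseteq\mathcal H_1$ and $\mathcal G_2\subseteq\mathcal H_2$. The LP constraints are then

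$$
2\tau\le z_1-\delta(\langle\mathbf c,\mathbf x\rangle+h)\quad(h\in\mathcal G_1\cup\{0\}),\qquad z_1\le1-\delta h\quad(h\in\mathcal G_2\cup\mathcal B\cup\{0\}).
$$

For fixed $\bar{\mathbf x}$, the largest value of $2\tau$ is $1-\delta\Phi(\bar{\mathbf x})$. By Lemma 5.1, the unique LP solution is

$$\bar{\mathbf x}=(1,\hat{\mathbf x}),\qquad z_1=1,\qquad 2\tau=1-\delta\langle\mathbf c,\hat{\mathbf x}\rangle .$$

At this solution, the type $i$ entries of $\mathbf S_i$ equal $-\delta h(\bar{\mathbf x})$. The type 2 entries of $\mathbf S_1$ exceed $0.4$, and the type 1 entries of $\mathbf S_2$ exceed $0.9$. Thus, while the system lasts, $\lambda_{\min}(\mathbf S_i)$ is simple and at most $-\delta\le-\varepsilon$. Its eigenvector is the coordinate vector of the deepest cut in $\mathcal H_i$. By induction, Algorithm 1 reproduces the rounds of the system.

It remains to compare condition numbers. Let $\mathbf x^\star$ be a point of the cube satisfying all cuts. Then $\mathbf z=(1,1,\mathbf x^\star)$ and $2\tau=1-\delta\langle\mathbf c,\mathbf x^\star\rangle$ are feasible for (S), so $\kappa_k^\star\le2/(1-\delta/2)$.

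At an iterate, $\mathbf D$ is positive definite and both deepest cuts have depth at least $1$. Hence $\mathbf M^{-1}\mathbf D$ has an entry at most $(1-\delta)/2$ and an entry at least $1+\delta$. Therefore

$$\kappa(\mathbf D^{-1/2}\mathbf M\mathbf D^{-1/2})\ge\frac{2(1+\delta)}{1-\delta}>(1+\delta)\kappa_k^\star.\qquad∎$$

**Remark 1.** The order of the exponent is optimal. In this instance, the points of the initial LP with $\tau\ge\tau_k^\star$ satisfy $\|\bar{\mathbf x}\|_\infty\le2$ and $1-\delta\le z_1\le1$. Consequently $\|\mathbf S_1\|,\|\mathbf S_2\|\le2$ at those points. On every instance with this norm bound, Lemma 2.1 allows at most $(1+8/\varepsilon)^{k+1}$ iterations that add a cut. For $k\ge k_0$ and $\varepsilon\le k^{-C}$, the worst-case stopping time over this class is therefore $\varepsilon^{-\Theta(k)}$.

### 5.3 Implications for multicut decomposition

Consider minimizing $\langle\mathbf c,\mathbf x\rangle+f_1(\mathbf x)+f_2(\mathbf x)$ over $[0,1]^d$. Assume that each $f_i$ is convex, is $1$-Lipschitz on $\mathbb R^d$ in the maximum norm, and takes values in $[0,1]$ on the cube. The multicut method [2] keeps a separate cutting plane model of each $f_i$. The single-cut method [20] keeps one model of their sum. Let all models start from the lower bound $0$.

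**Corollary 5.1.** *For all sufficiently large $d$ and all $0<\delta\le(d+2)^{-C}$, there is such a problem with polyhedral $f_1,f_2$ on which each of the first $\delta^{-\alpha d}$ multicut iterates has error greater than $\delta$. The master solutions and subgradients in these iterations are unique.*

*Proof.* Use the system from the proof of Theorem 5.1 with $k=d+2$. Take the cost vector $\delta\mathbf c$ and the functions $f_i=\delta\max_{h\in\mathcal H_i\cup\{0\}}h$. The master objective is $\delta\Phi$ on the cube, so the method reproduces the rounds of the system. Its iterates have value at least $2\delta$, while $\mathbf x^\star$ has value at most $\delta/2$. ∎

Each $f_i$ is the value function of an LP, so this is a two-stage linear program with two scenarios.

## 6 Skipping shallow cuts

To see that the additional cut causes the slowdown, we bound the method without it. The proof uses two familiar tools: determinant doubling for barycentric spanners [1], and the small bases of low-dimensional linear programming [4].

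Let $X\subset\mathbb R^d$ be a polytope. Let $\mathcal H$ be any family of cuts with $|h|\le W$ on $X$, and put $F=\sup_{h\in\mathcal H}h$. Fix $\beta\ge1$ and $0<\varepsilon\le W$.

In round $t$, let $\mathbf x_t$ be the lexmin of $X$ subject to the earlier cuts. If $F(\mathbf x_t)\ge\varepsilon$, add a nonempty finite set of cuts from $\mathcal H$, each satisfying

$$h(\mathbf x_t)\ge F(\mathbf x_t)/\beta. \tag{3}$$

Otherwise stop. We count only the rounds that add cuts.

**Lemma 6.1.** *There is a number $J=O_d(\beta^{d+1}\log(2W/\varepsilon))$ with the following property. In any finite interval $I$ of rounds, one can mark at most $J$ rounds, including the first, and assign to each marked round $s$ a point*

$$\mathbf y_s\in\operatorname{conv}\{\mathbf x_t:t\in I,\ t\le s\}.$$

*The point $\mathbf y_s$ satisfies all cuts added in $I$ after round $s$ and before the next marked round, if there is one.*

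*Proof.* Regard cuts as linear functions of $(\mathbf x,1)$, and set $\mathbf v_t=(\mathbf x_t,1)/F(\mathbf x_t)$. Then $\sup_h h(\mathbf v_t)=1$.

Let $\bar d\le d+1$ be the dimension of the span of $\{(\mathbf x,1)/W:\mathbf x\in X\}$, and choose a basis of maximum volume from this set. Every cut has absolute value at most $1$ on this initial basis. By Cramer's rule, the coordinates of each $\mathbf v_t$ in it have absolute value at most $W/\varepsilon$.

Mark the first round of $I$. Its vector $\mathbf v_t$ has a coordinate of absolute value at least $1/\bar d$. Swap it into the basis at that position. From then on, the sum of the basis vectors of the form $\mathbf v_t$ is a positive multiple of $(\mathbf y,1)$, where $\mathbf y$ is a convex combination of iterates from $I$.

Process the later rounds in order, and mark round $t$ if one of its cuts $h_t$ has $h_t(\mathbf y)>0$. If, in addition, $\mathbf v_t$ has a coordinate of absolute value greater than $2$ in the current basis, swap it in at that position. Let $\mathbf y_t$ be the value of $\mathbf y$ after a marked round $t$ has been processed. These points have the required properties, so it remains to count the marks.

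Relative to the initial basis, the absolute determinant is at least $1/\bar d$ after the first swap. It at least doubles with each later swap, and by Hadamard's inequality it never exceeds $(\sqrt{\bar d}\,W/\varepsilon)^{\bar d}$. Hence there are $O_d(\log(2W/\varepsilon))$ swaps.

Now consider the marked rounds that share a basis $\mathbf b_1,\dots,\mathbf b_{\bar d}$ and cause no swap. Their vectors have coordinates in $[-2,2]^{\bar d}$. On the swapped-in basis vectors, $h_t$ takes values that are at most $1$ and have positive sum. On the remaining basis vectors, $|h_t|\le1$. It follows that $\sum_i|h_t(\mathbf b_i)|\le2\bar d$.

For two such rounds $s<t$, we have $h_s(\mathbf v_s)\ge1/\beta$ and $h_s(\mathbf v_t)\le0$. Their coordinate vectors are therefore at least $1/(2\beta\bar d)$ apart in the maximum norm. So each basis accounts for at most $(8\beta\bar d+1)^{\bar d}$ such rounds. ∎

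**Theorem 6.1.** *Under rule (3), with lexicographic tie-breaking, the number of rounds is*

$$O_d\big(\beta^{d(d+1)}\log^d(2W/\varepsilon)\big).$$

*Proof.* The points of $X$ that are lexicographically smaller than $\mathbf x_t$ form a convex set $E_t$. It contains all earlier iterates, and none of its points satisfies all earlier cuts. Apply Helly's theorem to $E_t$ and the polyhedra defined by the individual earlier rounds. These polyhedra all contain $\mathbf x_t$. Hence there is a set $B_t$ of at most $d$ earlier rounds such that every point of $E_t$ violates a cut from a round in $B_t$.

Say that an interval $I$ has *rank* $j$ if, for each $t\in I$, at least $j$ members of $B_t$ precede $I$. Every interval has rank $0$, and an interval of rank $d+1$ is empty.

Take a finite interval $I$ of rank $j$, with marked rounds $s_1<s_2<\cdots$ from Lemma 6.1. Split $I\setminus\{s_1\}$ into the pieces $(s_i,s_{i+1}]$, with the last piece extending to the end of $I$.

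Let $t$ lie in the $i$th piece. The point $\mathbf y_{s_i}$ belongs to $E_t$. It satisfies the cuts added before $I$, because it is a convex combination of iterates from $I$. It also satisfies the cuts added strictly between rounds $s_i$ and $t$. Therefore $B_t$ contains a round in $[s_1,s_i]$, and the piece has rank $j+1$.

Thus an interval of rank $j$ consists of one round and at most $J$ intervals of rank $j+1$. By downward induction on $j$, every finite interval has length at most $1+J+\dots+J^d$. ∎

**Corollary 6.1.** *Suppose that the points of the initial LP with $\tau\ge\tau_k^\star$ form a bounded set on which $\|\mathbf S_1\|,\|\mathbf S_2\|\le W$, and let $\varepsilon\le W$. Modify Algorithm 1 by breaking LP ties lexicographically and skipping any cut that is less than half as deep as the other. The modified algorithm stops after $O_k(\log^{k+1}(2W/\varepsilon))$ iterations. If $\delta\le1$ and $\varepsilon\le\delta\tau_k^\star\lambda_{\min}(\mathbf M)/4$, its output has condition number at most $(1+\delta)\kappa_k^\star$.*

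*Proof.* Apply Theorem 6.1 with $\beta=2$ to the variables $(-\tau,\mathbf z)$ and the cuts $-\langle\mathbf v,\mathbf S_i\mathbf v\rangle$ with $\|\mathbf v\|=1$. At termination, $\tau\ge\tau_k^\star$ and $\mathbf S_i\succeq-\varepsilon\mathbf I$. Since $\tau_k^\star\le1$, this gives

$$(1-\delta/4)\,\tau_k^\star\,\mathbf M\preceq\mathbf D(\mathbf z)\preceq(1+\delta/4)\,\mathbf M .$$

Finally, $(1+\delta/4)/(1-\delta/4)\le1+\delta$. ∎

For fixed $k$, run the instance of Theorem 5.1 with $\varepsilon=\delta/10$. Keeping both cuts takes at least $\delta^{-\alpha k}$ iterations, while skipping shallow cuts takes $O_k(\log^{k+1}(1/\delta))$.

The same separation holds in Section 5.3. Apply Theorem 6.1 to the epigraph formulation, with the objective as the first coordinate. With lexicographic tie-breaking, the single-cut method then reaches error $\delta$ in $O_d(\log^{d+1}(1/\delta))$ iterations on every problem of that section.

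**Remark 2.** Polynomial dependence on $\beta$ is necessary. Suppose that $k\ge k_0$ and $k^C\le\beta\le1/\varepsilon$, and take $\delta=1/\beta$ in Theorem 5.1. Both depths then lie in $[1/\beta,1]$, so rule (3) permits both cuts. The run takes at least $\beta^{\alpha k}$ iterations.

## 7 Conclusion

Adding the deepest cut from each of two blocks can make the cutting plane method take $\delta^{-\Omega(k)}$ iterations, even when no ties occur. For fixed $k$, comparing the two depths and breaking ties lexicographically gives a polylogarithmic bound, with no additional eigenvalue computation per iteration.

These are worst-case statements and do not conflict with the experiments in [6]. We have not determined the best constant in the exponent or the smallest admissible $k_0$. The hard matrices are large, and the counter uses exponentially small differences in objective value. The preliminary digit of Section 4, taken alone, already lasts $L$ rounds in a fixed dimension with $O(\log L)$-bit coefficients. Whether the exponent $\Omega(k)$ persists for $O(k\log(1/\delta))$-bit coefficients, or for matrices of order polynomial in $k$ and $1/\delta$, remains open.

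## Appendix A. Auxiliary results

**Lemma A.1** (Quasi-helix; Kahane [9], see also [19]). *For every $\eta\in(0,1)$, there are an integer $\nu$ and a map $\mathbf u:\mathbb R\to\mathbb R^\nu$ such that, for all real $s,t$,*

$$(1-\eta)|s-t|\le\|\mathbf u(s)-\mathbf u(t)\|^2\le(1+\eta)|s-t| .$$

**Lemma A.2** (Integer polyhedra; [7] and [18, Chapter 10]). *Fix the dimension and let $B\ge2$. The implied constants below depend only on the dimension.*

(a) *The convex hull of at most $B$ integer points with coordinates bounded by $B$ is described by $B^{O(1)}$ integer inequalities with coefficients bounded by $B^{O(1)}$.*

(b) *Let $P=\{\mathbf q:\mathbf A\mathbf q\le\mathbf b\}$ be nonempty, with integer data bounded by $B$. The coordinates of its vertices have denominators at most $B^{O(1)}$. Moreover, every point $\mathbf q$ satisfies Hoffman's bound*

$$\operatorname{dist}(\mathbf q,P)\le B^{O(1)}\,\|(\mathbf A\mathbf q-\mathbf b)_+\|_\infty .$$

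**Lemma A.3** (Helly's theorem). *If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then some $d+1$ or fewer of them have empty intersection.*
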